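# The Exact Approximability of Co-modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well co-communities can be found in polynomial time, for every pattern of co-communities in a bipartite network. Suppose that an algorithm must report a co-clustering with pattern $D$, and is judged against the greatest co-modularity attainable with pattern $C$. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold is exactly $\kappa(C)\lambda(D)$, where $\kappa(C)$ is a factorisation norm of $C$ and $\lambda(D)$ is a Grothendieck constant of $D$. It follows that a single co-clustering with 8 row groups and 14 column groups has the optimal guarantee against all patterns at once, and that no larger fixed number of groups improves this guarantee. For global co-modularity with $k$ groups of each type, the threshold is $(1-o(1))\sqrt{k}$. We also evaluate the threshold for overlapping and for nested co-communities, and treat networks with one type of node. The lower bound uses the recent Unique Games Theorem.

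## 1 Introduction

Blockmodels summarise a network by grouping its nodes and recording which pairs of groups are unusually well connected. The modularity of Newman and Girvan (2004) scores such a summary when each group is paired only with itself, and Barber (2007) gave a bipartite version with one-to-one pairings. The co-modularity of Bartlett (2015) allows a row group to be paired with any number of column groups, each pairing being called a co-community. Reichardt and White (2007) and Arthur (2023) study the corresponding score for networks with one type of node. Block summaries remain meaningful when no blockmodel generated the data (Choi and Wolfe 2014), but they are useful only if a good one can be computed. Bartlett (2015) proposes a spectral algorithm, and justifies it through a continuous relaxation in the case of two co-communities. This leaves open what any efficient algorithm can guarantee, how the answer depends on the pairings, and whether it helps to use more groups.

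Exact maximisation is NP-hard both for modularity (Brandes et al. 2008) and for its bipartite version (Miyauchi and Sukegawa 2015). The former has no constant-factor approximation unless P = NP (Dinh et al. 2015). Approximation algorithms are known for the residual error of a co-clustering (Puolamäki et al. 2008; Jegelka et al. 2008), but their guarantees are met by the one-block solution whenever the blocks explain a small share of the variation. With two groups of each type, co-modularity maximisation is Grothendieck's problem (Alon and Naor 2006). Raghavendra and Steurer (2009) showed that its threshold is Grothendieck's constant $K_G$ under the Unique Games Conjecture of Khot (2002), which has since been proved (OpenAI 2026). For more groups, Khot and Naor (2013) found the threshold of kernel clustering, in which both the data and the pattern must be positive semidefinite. The general theorem of Raghavendra (2008) identifies thresholds with gaps of semidefinite programs, but it does not evaluate them, and its additive error can exceed the optimum when weights have both signs.

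Here we find the threshold for all patterns. It is a product of two constants, one depending only on the benchmark and the other only on the form of the output. The upper bound adapts known rounding methods. The main contribution is the matching lower bound, which rests on a tensor power of a *signed* kernel that behaves as a probability distribution on all functions without influential coordinates. The paper has the following plan. Section 2 gives the definitions, the algorithm and the main theorem. Section 3 shows how to evaluate the two constants, and treats one-type networks and strong signals. Section 4 gives examples. All proofs are in the Appendix.

## 2 Co-modularity and its Approximation

We first fix notation, and then define the two constants which determine the threshold.

**Definition 1 (Co-modularity).** A network is a non-zero matrix $A\in\{0,1\}^{m\times n}$, whose rows are $X$-nodes and whose columns are $Y$-nodes. With row sums $d^{(X)}_i$, column sums $d^{(Y)}_j$ and total $d^{++}$, put
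$$B_{ij}=\frac{A_{ij}}{d^{++}}-\frac{d^{(X)}_id^{(Y)}_j}{(d^{++})^2}.$$
A *pattern* is a matrix $C\in\{0,1\}^{k\times l}$, where $C_{pq}=1$ means that $X$-group $p$ and $Y$-group $q$ form a co-community. A co-clustering with pattern $C$ is a pair of maps $f:[m]\to[k]$ and $g:[n]\to[l]$; groups may be empty. Its co-modularity is $\sum_{i,j}B_{ij}C_{f(i)g(j)}$, and $Q_C(B)$ denotes the maximum over $f$ and $g$.

We call a real matrix *centred* if its row and column sums vanish, as those of $B$ do, and we use the notation $Q_C$ for all centred matrices. Write $M\equiv M'$ if $M_{pq}-M'_{pq}$ has the form $a_p+b_q$. Such row and column effects contribute nothing against a centred matrix. In particular, the co-modularity equals $\frac12\sum B_{ij}H_{f(i)g(j)}$, where $H_{pq}=2C_{pq}-1$ is the *sign matrix* of $C$.

A pattern is *trivial* if $C\equiv0$. A *family* $\mathcal C$ is a finite set of patterns, not all trivial, and $Q_{\mathcal C}=\max_{C\in\mathcal C}Q_C$. We identify a single pattern with the family containing it. Let $\mathcal A_{k,l}$ be the family of all $k\times l$ patterns. For given groups, the best pattern selects the blocks on which $B$ has positive sum. Hence $2Q_{\mathcal A_{k,l}}$ is the greatest sum of absolute block sums, which is the maximum *global co-modularity* of Bartlett (2015).

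**Definition 2 (Approximation threshold).** An algorithm has ratio $\alpha$ for $(\mathcal C,\mathcal D)$ if, for every network, with probability at least $2/3$ it returns a co-clustering with pattern in $\mathcal D$ and co-modularity at least $Q_{\mathcal C}(B)/\alpha$. The threshold $\alpha(\mathcal C,\mathcal D)$ is the infimum of the ratios of randomised polynomial-time algorithms.

Ordinary maximisation is the case $\mathcal D=\mathcal C$. Taking $\mathcal D$ larger lets the algorithm use more groups than the benchmark.

**Definition 3 (Complexity and rounding constant).** The factorisation norm $\gamma_2(M)$ is the least $c\ge0$ such that $M_{pq}=c\langle \mathbf a_p,\mathbf b_q\rangle$ for unit vectors $\mathbf a_p,\mathbf b_q$. The *complexity* of a pattern with sign matrix $H$, and of a family, is
$$\kappa(C)=\min_{M\equiv H}\gamma_2(M),\qquad \kappa(\mathcal C)=\max_{C\in\mathcal C}\kappa(C).$$
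The *vector co-modularity* of a centred matrix, and the *rounding constant* of a family, are
$$S(B)=\frac12\max_{|\mathbf u_i|=|\mathbf v_j|=1}\sum_{i,j}B_{ij}\langle \mathbf u_i,\mathbf v_j\rangle,\qquad \lambda(\mathcal D)=\sup_B\frac{S(B)}{Q_{\mathcal D}(B)},$$
where the supremum is over non-zero centred matrices of all sizes.

Vectors of length at most one give the same definitions, since they can be padded in mutually orthogonal directions. Proposition 1 below shows that $\lambda$ is finite. Taking $\mathbf u_i=\mathbf a_{f(i)}$ and $\mathbf v_j=\mathbf b_{g(j)}$ gives the first of the inequalities
$$Q_{\mathcal C}(B)\le\kappa(\mathcal C)\,S(B)\le\kappa(\mathcal C)\lambda(\mathcal D)\,Q_{\mathcal D}(B).\tag{1}$$
The second can be made constructive by dimension reduction, as Raghavendra and Steurer (2009) and Naor and Regev (2014) did for two groups.

**Algorithm 1.** Fix an integer $d$ and a finite $d^{-1/2}$-net $\mathcal N$ of the unit sphere of $\mathbb R^d$.

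1. Find vectors $\mathbf u_i,\mathbf v_j$ attaining $S(B)$, by semidefinite programming.
2. Map them to $\mathbb R^d$ by one matrix of independent standard Gaussians, and assign each node to the point of $\mathcal N$ nearest to the direction of its image.
3. Sum $B$ over the resulting blocks to obtain a matrix $\bar B$, of size independent of the network.
4. Find a co-clustering attaining $Q_{\mathcal D}(\bar B)$ by exhaustive search, and give each node the group of its net point.

As is customary, we suppress numerical errors. For a network with $B\ne0$ we have $S(B)\ge\frac12(d^{++})^{-2}$, so inverse-polynomial accuracy suffices.

**Theorem 1.** *Let $\mathcal C$ and $\mathcal D$ be families, and let $\varepsilon>0$.*

*(a) For $d$ large enough in terms of $\varepsilon$, Algorithm 1 has ratio $(1+\varepsilon)\kappa(\mathcal C)\lambda(\mathcal D)$.*

*(b) There is a deterministic polynomial-time map from 3SAT formulae to pairs consisting of an $n\times n$ network and a rational $q\ge n^{-\varepsilon}$, such that*
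$$\text{satisfiable}\ \Rightarrow\ Q_{\mathcal C}(B)\ge\big(\kappa(\mathcal C)\lambda(\mathcal D)-\varepsilon\big)q,\qquad\text{unsatisfiable}\ \Rightarrow\ Q_{\mathcal D}(B)\le q.$$

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*
$$\boxed{\alpha(\mathcal C,\mathcal D)=\kappa(\mathcal C)\,\lambda(\mathcal D).}$$

*Proof.* See Appendix A for (a) and Appendix B for (b). An algorithm with a smaller ratio would decide satisfiability, by comparing the co-modularity of its output with $q$. ∎

We assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ whenever we state a threshold below. Part (b) uses the Unique Games Theorem, which is at present a preprint. With the theorem of Khot, Minzer and Safra (2023) in its place, the same proof gives $\kappa\lambda/4$ in place of $\kappa\lambda$.

## 3 Evaluation and Comparison of Thresholds

Theorem 1 reduces a question about all algorithms to the calculation of two constants. We consider these in turn, and then consider two variations of the problem.

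### 3.1 Calculating the complexity of a pattern

The number $\kappa(C)$ is the value of a semidefinite program whose size depends only on $C$. The following is a centred form of a standard expression for $\gamma_2$ (Lee et al. 2008). For probability vectors $\mu,\nu$, let $H^{\mu\nu}$ have entries $\sqrt{\mu_p}H_{pq}\sqrt{\nu_q}$, and let $P_\mu=I-\sqrt\mu\sqrt\mu^{\top}$. Write $\|\cdot\|_{\rm tr}$ for the sum of singular values.

**Lemma 1.** *For a $k\times l$ pattern with sign matrix $H$,*
$$\kappa(C)=\max_{\mu,\nu}\|P_\mu H^{\mu\nu}P_\nu\|_{\rm tr},\qquad \gamma_2(H)=\max_{\mu,\nu}\|H^{\mu\nu}\|_{\rm tr},$$
*and $\gamma_2(H)-2\le\kappa(C)\le\sqrt{\min(k,l)-1}$.*

*Proof.* See Appendix A. ∎

### 3.2 Choosing the number of groups

Let $C^\star$ be the following $8\times14$ pattern. Its rows are the vectors $s\in\{\pm1\}^3$, its columns are the vectors $t\in\{\pm1\}^3\cup\{\pm e_1,\pm e_2,\pm e_3\}$, and $C^\star_{st}=1$ when $\langle s,t\rangle>0$. This pattern encodes the protocol by which Regev and Toner (2009) simulate quantum correlations with two bits of communication. Their protocol gives an algorithm with no exhaustive search.

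**Algorithm 2.** For $|\rho|\le1$, let
$$h(\rho)=\frac{12}{\pi^2}\int_0^\rho\frac{\arccos\big(x^2/(3-2x^2)\big)}{\sqrt{3-x^2}}\,dx .\tag{2}$$

1. Find vectors $\mathbf u_i,\mathbf v_j$ attaining $S(B)$.
2. Apply $h^{-1}$ to every entry of their joint Gram matrix.
3. Draw three independent centred Gaussian vectors with this covariance. This gives a point $x_i\in\mathbb R^3$ for each $X$-node and $y_j\in\mathbb R^3$ for each $Y$-node.
4. Assign $i$ to the group $\operatorname{sgn}(x_i)$. Assign $j$ to the group $t$ for which $\operatorname{sgn}\langle s,t\rangle=\operatorname{sgn}\langle s,y_j\rangle$ for all $s\in\{\pm1\}^3$.

**Proposition 1.** *Every family satisfies $1\le\lambda(\mathcal D)\le2K_G$, and the $2\times2$ identity pattern has $\lambda=K_G$. The output of Algorithm 2 has expected co-modularity exactly $S(B)$. Hence $\lambda(\mathcal D)=1$ whenever a member of $\mathcal D$ contains $C^\star$ as a submatrix, up to reordering.*

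*Proof.* See Appendix C. ∎

By (1) and Lemma 1, the output never exceeds $\sqrt7\,S(B)$. It therefore reaches $(1-\varepsilon)S(B)$ with probability at least $\varepsilon/\sqrt7$, and we obtain the following.

**Corollary 1.** *The best of $O(1/\varepsilon)$ runs of Algorithm 2 has ratio $(1+\varepsilon)\kappa(C)$ against all non-trivial patterns $C$ simultaneously. For each such $C$ and each fixed $K$, no polynomial-time algorithm using at most $K$ groups of $X$-nodes, with any number of $Y$-groups and any pattern, has ratio below $\kappa(C)$.*

For the second statement, merge $Y$-groups with identical columns in the pattern, and apply Theorem 1 with $\mathcal D=\mathcal A_{K,2^K}$. Note also that a uniformly random $k\times k$ pattern contains $C^\star$ with probability tending to one. Thus $\alpha(C,C)=\kappa(C)$ for almost every large pattern.

### 3.3 Networks with one type of node

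For a simple undirected graph we take $A$ to be the adjacency matrix, require patterns to be symmetric, and require $f=g$. Diagonal patterns then give the Newman–Girvan modularity.

**Proposition 2.** *For undirected graphs, let $\mathcal C$ be a family of symmetric patterns, and let $\mathcal D$ consist of all symmetric $K\times K$ patterns, where $K\ge112$. Then the threshold is exactly $\kappa(\mathcal C)$.*

*Proof.* See Appendix C. ∎

### 3.4 Networks with strong co-community structure

The networks of Theorem 1(b) are dense. Their co-modularity in the satisfiable case is far above the level $O(n^{-1/2})$ of a dense random network, but it tends to zero. When the co-modularity is bounded away from zero, extra groups do help, though slowly.

The lower bound in this regime needs an additional assumption. Take a Hadamard matrix of order $k\ge4$ whose first column is constant, and delete that column to obtain $H'$. Let $C^{\rm Had}$ be the $k\times(2k-2)$ pattern with sign matrix $[H',-H']$. A *constraint* on $N$ variables in $\{\pm1\}$ is a list of $k-1$ literals, and it is satisfied if their values form a row of $H'$. A random instance has $\Delta N$ constraints with independent uniform literals.

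The *random constraint hypothesis* states that, for all $\varepsilon>0$ and all large constants $\Delta$, no randomised polynomial-time test both accepts every $(1-\varepsilon)$-satisfiable instance and rejects most random instances. Since a random row of $H'$ has unbiased, pairwise independent entries, this is an instance of the hypothesis of Barak, Kindler and Steurer (2013), which extends that of Feige (2002).

**Theorem 2.** *(a) Fix $\gamma\ge2$ and an integer $r\ge1$, and put $y=\sqrt r/\gamma$. A randomised polynomial-time algorithm returns a co-clustering with at most $14^r$ groups of each type, whose co-modularity $Q$ satisfies, for every $C$ with $\kappa(C)+2\le\gamma$,*
$$\mathbb EQ\ge Q_C(B)-1/y,\qquad\text{and}\qquad \mathbb EQ\ge0.6\,y\,\big(Q_C(B)-y^2/5\big)\ \text{ if }y\le1.$$

*(b) Assume the random constraint hypothesis, and fix $K$ and $\varepsilon>0$. No randomised polynomial-time algorithm finds, in every network with $Q_{C^{\rm Had}}(B)\ge\frac12-\varepsilon$, a co-clustering with $K$ groups of $X$-nodes and co-modularity greater than $\sqrt{\ln K/(2k-2)}+\varepsilon$.*

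*Proof.* See Appendix D. ∎

Under this hypothesis, the co-modularity which can be guaranteed on these networks with $K\ge14$ groups is of order $\min\{1,\sqrt{\ln K/k}\}$. To obtain a constant fraction of what $k$ row groups achieve, $e^{\Theta(k)}$ groups are necessary and sufficient.

## 4 Examples

We now evaluate the threshold for ordinary maximisation, $\mathcal D=\mathcal C$, in three settings. The proofs are in Appendix E.

### 4.1 Global co-modularity

**Proposition 3.** *If $k\ge8$ and $l\ge14$, the threshold for maximising global co-modularity is $\kappa(\mathcal A_{k,l})$. It is $(1-o(1))\sqrt{\min(k,l)}$ as $\min(k,l)\to\infty$. It is exactly $\sqrt{k-1}$ if $k\ge8$ is the order of a Hadamard matrix and $l\ge2k-2$. For undirected graphs with $k$ groups, it is $(1-o(1))\sqrt k$.*

For instance, the threshold with 8 and 14 groups is $\sqrt7$. The growth comes from groups which lie in many co-communities. If each $X$-group lies in at most $s$ of them, then the rows of $C$ have length at most $\sqrt s$. Hence $\kappa(C)\le2\sqrt s$, however many groups there are.

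### 4.2 Overlapping co-communities

Bartlett (2015) suggests overlapping blocks as an extension. With $r$ overlapping co-communities, the group of a node is the subset of $[r]$ listing those to which it belongs. The pattern $O_r$ pairs two subsets when they intersect.

**Proposition 4.** *For $r\ge8$, $\ 2(4/3)^{r/2}-3\le\alpha(O_r,O_r)\le2(4/3)^{r/2}$.*

### 4.3 Nested co-communities

In a nested network, such as one of generalist and specialist species, the groups are ordered. The pattern $N_k$ pairs $p$ with $q$ when $p\le q$.

**Proposition 5.** *For $k\ge2$, $\ \kappa(N_k)=\frac1k\sum_{j=1}^{k-1}\csc(\pi j/k)$. As $k\to\infty$ we have $\lambda(N_k)\to2$, and so $\alpha(N_k,N_k)=(4/\pi+o(1))\ln k$.*

## 5 Conclusion

We have shown that the approximability of co-modularity is the product of the complexity of the benchmark and the rounding constant of the output. The first factor can be arbitrarily large, and no fixed number of additional groups reduces it. The second disappears with 8 and 14 groups. These are worst-case statements, and better guarantees are possible for networks drawn from a well-separated blockmodel. We have not evaluated $\lambda$ for small patterns, a problem which includes finding $K_G$, and we do not know the smallest pattern with $\lambda=1$. It also remains open whether Theorem 2(b) follows from a worst-case assumption.

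## Appendix

### Appendix A: Proofs of Lemma 1 and Theorem 1(a)

**Lemma 1.** The norm dual to $\gamma_2$ is $\gamma_2^*(Z)=\max\sum Z_{pq}\langle\mathbf a_p,\mathbf b_q\rangle$, over unit vectors. This semidefinite program is strictly feasible. Its dual minimises $\frac12(\sum\mu_p+\sum\nu_q)$, subject to $2x^\top Zy\le\sum\mu_px_p^2+\sum\nu_qy_q^2$ for all $x,y$. After rescaling, $\gamma_2^*(Z)\le1$ holds if and only if there are probability vectors $\mu,\nu$ with
$$|x^\top Zy|\le\Big(\sum\mu_px_p^2\Big)^{1/2}\Big(\sum\nu_qy_q^2\Big)^{1/2}\quad\text{for all }x,y.\tag{3}$$
Equivalently, $Z_{pq}=\sqrt{\mu_p}U_{pq}\sqrt{\nu_q}$, where $U$ has operator norm at most one and vanishes outside the supports of $\mu$ and $\nu$. Maximising $\langle Z,H\rangle=\langle U,H^{\mu\nu}\rangle$ gives the formula for $\gamma_2(H)$.

The centred matrices form the annihilator of the row and column effects. Duality for quotient norms therefore gives
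$$\kappa(C)=\max\{\langle Z,H\rangle:\ Z\text{ centred},\ \gamma_2^*(Z)\le1\}.\tag{4}$$
Since $Z$ is centred exactly when $U=P_\mu UP_\nu$, the formula for $\kappa$ follows.

The matrix $H^{\mu\nu}$ has Frobenius norm one, and $P_\mu H^{\mu\nu}P_\nu$ has rank at most $\min(k,l)-1$. Cauchy–Schwarz gives the upper bound. The difference of these two matrices is $(I-P_\mu)H^{\mu\nu}+P_\mu H^{\mu\nu}(I-P_\nu)$. Each term has rank and norm at most one, which gives the lower bound. ∎

**Theorem 1(a).** Let $\Phi(x)$ be the net point nearest to $x/|x|$, and let $g$ be standard Gaussian in $\mathbb R^d$. Then
$$\mathbb E\big|\Phi(g)-g/\sqrt d\big|^2\le 2/d+2\,\mathbb E\big(1-|g|^2/d\big)^2=6/d.$$
Let $w_t$ be the squared norm of the degree-$t$ Hermite component of $\Phi$. We have $\sum_t w_t=1$, and $w_1\ge1-6/d$ because $g/\sqrt d$ is linear.

The expected inner product of the net points of nodes $i$ and $j$ is $\sum_tw_t\langle\mathbf u_i,\mathbf v_j\rangle^t$. Tensor powers of unit vectors are unit vectors, so
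$$\Big|\tfrac12\sum_{i,j}B_{ij}\langle\mathbf u_i,\mathbf v_j\rangle^t\Big|\le S(B)\qquad(t\ge0).\tag{5}$$
Using the net points as vectors for the centred matrix $\bar B$, we obtain
$$\mathbb ES(\bar B)\ge(2w_1-1)S(B)\ge(1-12/d)S(B).$$
Also $S(\bar B)\le S(B)$. By Markov's inequality, $S(\bar B)\ge(1-36/d)S(B)$ with probability at least $2/3$. The output has co-modularity $Q_{\mathcal D}(\bar B)\ge S(\bar B)/\lambda(\mathcal D)$, and (1) completes the proof. ∎

### Appendix B: Proof of Theorem 1(b)

The reduction follows the scheme of Khot et al. (2007). A nearly extremal matrix for $\lambda$ is used in the manner of Raghavendra and Steurer (2009). The factor $\kappa$ comes from the signed kernel $z$ below.

#### Results used

A *unique game* consists of finite sets $U,V$, a rational probability distribution on edges $e=(u,v)$ from $U$ to $V$, and a permutation $\pi_e$ of $[R]$ for each edge. A labelling $\ell$ satisfies $e$ if $\ell(v)=\pi_e(\ell(u))$. The value of the game is the greatest probability of satisfaction.

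**Unique Games Theorem** (OpenAI 2026). *For every $\delta\in(0,\frac12)$ there are $R$ and a deterministic polynomial-time reduction from 3SAT to unique games on $[R]$, such that satisfiable formulae give value at least $1-\delta$ and unsatisfiable formulae give value at most $\delta$.*

Khot, Minzer and Safra (2023) give this statement with $\frac12-\delta$ in place of $1-\delta$.

Let $\Omega$ be a finite set with uniform measure and an orthonormal basis $\phi_0=1,\phi_1,\dots$. Expand $F:\Omega^R\to\mathbb R$ as $\sum_{\mathbf a}\hat F(\mathbf a)\prod_r\phi_{a_r}(x_r)$, and let $|\mathbf a|$ count the non-zero entries of $\mathbf a$. For $\theta\in(0,1)$, put
$$\operatorname{Inf}^{\le t}_r(F)=\sum_{a_r\ne0,\ |\mathbf a|\le t}\hat F(\mathbf a)^2,\qquad \tilde F(\xi)=\sum_{\mathbf a}\theta^{|\mathbf a|}\hat F(\mathbf a)\prod_{r:\,a_r\ne0}\xi_{r,a_r}.$$

**Invariance principle** (Mossel et al. 2010, Theorem 3.20). *Given $|\Omega|$, $\theta$ and $\eta>0$, there are $t$ and $\tau>0$, independent of $R$, with the following property. If $F:\Omega^R\to[0,1]$ has $\operatorname{Inf}_r^{\le t}(F)\le\tau$ for all $r$, and $\xi$ has independent standard Gaussian entries, then $\mathbb E\operatorname{dist}(\tilde F(\xi),[0,1])^2\le\eta^2$.*

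#### The signed kernel

Write $\kappa=\kappa(\mathcal C)$ and $\lambda=\lambda(\mathcal D)$. Choose $C\in\mathcal C$ of complexity $\kappa$, with $k\times l$ sign matrix $H$. Let $K$ bound the dimensions of all patterns in $\mathcal C\cup\mathcal D$. Fix a small rational $\varepsilon_0>0$.

Take $Z,\mu,\nu$ satisfying (3) and attaining (4). For small $c>0$, replace $\mu,\nu$ by strictly positive rational probability vectors which dominate $(1-c)\mu$ and $(1-c)\nu$. Replace $Z$ by a rational centred matrix sufficiently close to $(1-c)^2Z$. Then $\langle Z,H\rangle\ge\kappa-\varepsilon_0$, and (3) holds with an extra factor $\theta^2<1$ on the right.

Choose a finite set $\Omega$ and maps $f_0:\Omega\to[k]$ and $g_0:\Omega\to[l]$ which carry the uniform measure to $\mu$ and $\nu$. Define
$$z(x,y)=\frac{Z_{f_0(x)g_0(y)}}{\mu_{f_0(x)}\nu_{g_0(y)}}.$$
In what follows, $x$ and $y$ are always independent and uniform. The kernel $z$ has mean zero in each variable separately. By Jensen's inequality its operator norm on $L^2(\Omega)$ is at most $\theta^2$. Moreover
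$$\mathbb E\big[z(x,y)C_{f_0(x)g_0(y)}\big]=\tfrac12\langle Z,H\rangle\ge\tfrac12(\kappa-\varepsilon_0).\tag{6}$$

Write its singular value decomposition as $z(x,y)=\sum_{a\ge1}\sigma_a\phi_a(x)\psi_a(y)$, with $0\le\sigma_a\le\theta^2$ and orthonormal bases in which $\phi_0=\psi_0=1$. We expand functions of $x$ in the first basis and functions of $y$ in the second. For $|\rho|\le1$, define on $\Omega^R\times\Omega^R$
$$\Gamma_\rho(x,y)=\prod_{r=1}^R\big(1+\rho\,z(x_r,y_r)\big).$$
Then
$$\mathbb E\big[\Gamma_\rho(x,y)F(x)G(y)\big]=\sum_{\mathbf a}\hat F(\mathbf a)\hat G(\mathbf a)\prod_{r:\,a_r\ne0}\rho\,\sigma_{a_r},\tag{7}$$
so $\Gamma_\rho$ is a contraction on $L^2$. It need not be a probability density, because $1+\rho z$ may be negative. Its Gaussian counterpart, however, is a genuine coupling, as holds for every contraction (Nelson 1973). This difference produces the factor $\kappa$.

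By the definition of $\lambda$ and continuity, there are a rational centred matrix $B^0$ and rational unit vectors $\mathbf u_i,\mathbf v_j$, with inner products $\rho_{ij}$, such that
$$Q_{\mathcal D}(B^0)\le1,\qquad\tfrac12\sum_{i,j}B^0_{ij}\rho_{ij}\ge\lambda-\varepsilon_0.\tag{8}$$
Put $\beta=\sum|B^0_{ij}|$ and
$$L(x,y)=\sum_{i,j}B^0_{ij}\,\Gamma_{\rho_{ij}}(x,y).$$
This kernel has mean zero in each variable, since $\sum B^0_{ij}=0$. Choose $\eta$ with $\beta(4K\eta+4K^2\eta^2)\le\varepsilon_0$, and take $t,\tau$ from the invariance principle. None of these constants depends on $R$.

For a pattern $D$, let $F$ and $G$ map $\Omega^R$ to probability vectors on its rows and columns respectively. Define
$$\Lambda_D(F,G)=\mathbb E\big[L(x,y)\,F(x)^\top D\,G(y)\big].$$

**Lemma 2.** *(i) Let $F(x)$ and $G(y)$ be the point masses at $f_0(x_r)$ and $g_0(y_{r'})$. Then $\Lambda_C(F,G)\ge(\kappa-\varepsilon_0)(\lambda-\varepsilon_0)$ if $r=r'$, and $\Lambda_C(F,G)=0$ otherwise.*

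*(ii) For $D\in\mathcal D$ and all $F,G$, we have $\Lambda_D(F,G)\le\beta K$.*

*(iii) For $D\in\mathcal D$, if every component of $F$ and $G$ has all $\operatorname{Inf}_r^{\le t}$ at most $\tau$, then $\Lambda_D(F,G)\le1+\varepsilon_0$.*

*Proof.* (i) Integrating out the unused variables gives
$$\mathbb E\big[\Gamma_\rho(x,y)\,C_{f_0(x_r)g_0(y_{r'})}\big]=\mu^\top C\nu+\mathbf 1\{r=r'\}\,\tfrac\rho2\langle Z,H\rangle.$$
The constant term cancels against $B^0$. Now use (6) and (8).

(ii) We have $\sum_p\|F_p\|_2^2\le1$, and so $\sum_p\|F_p\|_2\le\sqrt K$. The same holds for $G$, and each $\Gamma_\rho$ is a contraction.

(iii) Independently for each $r$ and each $a\ge1$, draw jointly Gaussian standard vectors $\mathbf g_{ra},\mathbf g'_{ra}$ with cross-covariance $(\sigma_a/\theta^2)I$. Set
$$\xi^i_{r,a}=\langle\mathbf u_i,\mathbf g_{ra}\rangle,\qquad\zeta^j_{r,a}=\langle\mathbf v_j,\mathbf g'_{ra}\rangle.$$
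Each array $\xi^i$ or $\zeta^j$ has independent standard Gaussian entries. Corresponding entries of $\xi^i$ and $\zeta^j$ have covariance $\rho_{ij}\sigma_a/\theta^2$. Expanding $\tilde F$ and $\tilde G$ and comparing with (7), we obtain the exact identity
$$\Lambda_D(F,G)=\mathbb E\sum_{i,j}B^0_{ij}\,\tilde F(\xi^i)^\top D\,\tilde G(\zeta^j).\tag{9}$$

The components of $\tilde F$ sum to one identically. Let $F^*$ be the probability vector obtained by normalising their positive parts. Then $e=\|\tilde F-F^*\|_{\ell_1}$ is at most twice the sum of the negative parts. The invariance principle gives $\|e\|_{L^2}\le2K\eta$. Define $G^*$ and $e'$ in the same way. Since
$$\big|\tilde F^\top D\tilde G-F^{*\top}DG^*\big|\le e+e'+ee',$$
substituting $F^*$ and $G^*$ changes (9) by at most $\beta(4K\eta+4K^2\eta^2)\le\varepsilon_0$.

After this substitution, fix the Gaussian variables. The sum is the expected co-modularity, for $B^0$, of assigning row $i$ according to $F^*(\xi^i)$ and column $j$ according to $G^*(\zeta^j)$, independently. By (8) it is at most one. ∎

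#### From a unique game to a centred matrix

Apply the Unique Games Theorem with $\delta\le\min\{\varepsilon_0,\ \varepsilon_0\tau^2/(16t\beta K)\}$. This fixes $R$. Draw $u$ from its marginal distribution, and then draw two edges $e=(u,v)$ and $e'=(u,v')$ independently given $u$. Define a matrix $W$, with rows and columns indexed by $V\times\Omega^R$, through
$$a^\top Wb=\mathbb E\big[L(x,y)\,a(v,x\circ\pi_e^{-1})\,b(v',y\circ\pi_{e'}^{-1})\big].$$
It is centred and computable in polynomial time. Its entries are bounded in absolute value by the constant $\omega=\max|L|$.

Suppose that a labelling $\ell$ has value at least $1-\delta$. Put $f(v,x)=f_0(x_{\ell(v)})$ and $g(v,y)=g_0(y_{\ell(v)})$. Given $e$ and $e'$, we are in the situation of Lemma 2(i), with $r=\pi_e^{-1}(\ell(v))$ and $r'=\pi_{e'}^{-1}(\ell(v'))$. These coincide when both edges are satisfied, which by Jensen's inequality has probability at least $(1-\delta)^2$. Thus
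$$Q_{\mathcal C}(W)\ge(1-\varepsilon_0)^2(\kappa-\varepsilon_0)(\lambda-\varepsilon_0).\tag{10}$$
Value $\frac12-\delta$ gives $(\frac12-\varepsilon_0)^2$ here instead, which accounts for the factor $1/4$ mentioned in Section 2.

Suppose now that the game has value at most $\delta$. Take any co-clustering $f,g$ of $W$ with pattern $D\in\mathcal D$. Let $F^v(x)$ be the point mass at $f(v,x)$, and let $F^u(x)=\mathbb E_{e\mid u}F^v(x\circ\pi_e^{-1})$. Define $G^v$ and $G^u$ similarly. The co-modularity is then $\mathbb E_u\Lambda_D(F^u,G^u)$.

Call $u$ *exceptional* if some component of $F^u$ or $G^u$ has $\operatorname{Inf}_r^{\le t}>\tau$ for some $r$, and label it with such an $r$. Let $I^v_r$ be the sum of $\operatorname{Inf}_r^{\le t}$ over all components of $F^v$ and $G^v$. Parseval's identity gives $I^v_r\le2$ and $\sum_rI^v_r\le2t$. Label $v$ uniformly at random from the list $\{r:I^v_r\ge\tau/2\}$, which has at most $4t/\tau$ members. Give arbitrary labels to all other vertices.

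Influences are convex, so an exceptional $u$ with label $r$ satisfies $\mathbb E_{e\mid u}I^v_{\pi_e(r)}>\tau$. Hence $\pi_e(r)$ lies in the list of $v$ with probability at least $\tau/4$. The expected value of the labelling is therefore at least $\mathbb P(u\text{ exceptional})\,\tau^2/(16t)$, and this is at most $\delta$. Lemma 2(ii) and (iii) now give
$$Q_{\mathcal D}(W)\le1+\varepsilon_0+\beta K\cdot16t\delta/\tau^2\le1+2\varepsilon_0.\tag{11}$$

#### From a centred matrix to a network

Let $W$ be $N\times N$, and let $P$ be a prime. Replace every row and column by a copy of $\mathbb F_P^2$, giving $n=NP^2$ nodes of each type. Let $I_{ij}$ consist of the first $\lfloor P(1+W_{ij}/\omega)/2\rfloor$ residues. Join $(i,a,b)$ to $(j,a',b')$ when $b+b'+aa'\in I_{ij}$.

Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x/P)$. By Fourier inversion, block $(i,j)$ of $A$, minus the constant $|I_{ij}|/P$, equals
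$$\sum_{c\ne0}m_c\,\big[P^{-1}\chi(c(b+b'))\big]_{b,b'}\otimes\big[\chi(caa')\big]_{a,a'},\qquad|m_c|\le P.$$
The first factors have norm one, with mutually orthogonal row spaces and mutually orthogonal column spaces. The second factors have norm $\sqrt P$. The sum therefore has operator norm at most $P^{3/2}$.

Let $\|E\|_{\infty\to1}$ be the maximum of $x^\top Ey$ over vectors with entries in $[-1,1]$. Let $J$ be the all-ones matrix, and let $W^\uparrow$ repeat each entry of $W$ on its block. Summing over blocks, and allowing for the rounding of $|I_{ij}|$, we have
$$A=\tfrac12J+\tfrac1{2\omega}W^\uparrow+E,\qquad\|E\|_{\infty\to1}\le2n^2P^{-1/2}.$$
Since $W^\uparrow$ is centred, $d^{++}=\frac12n^2(1+O(P^{-1/2}))$, and both normalised degree vectors are within $O(P^{-1/2})$ of uniform in $\ell_1$. Consequently
$$\big\|B-W^\uparrow/(\omega n^2)\big\|_{\infty\to1}=O(P^{-1/2}).$$

For any pattern $D$ we have $Q_D(W^\uparrow)=P^4Q_D(W)$. One inequality follows by copying assignments, and the other by choosing a random representative of each row and column. For $D\in\mathcal C\cup\mathcal D$, therefore,
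$$Q_D(B)=\frac{Q_D(W)}{\omega N^2}+O(K^2P^{-1/2}).$$
Set $q=(1+3\varepsilon_0)/(\omega N^2)$. Choose $P$, polynomially bounded in $N$, so that the error term is at most $\varepsilon_0/(\omega N^2)$ in absolute value and $q\ge n^{-\varepsilon}$. For $\varepsilon_0$ small enough, (10) and (11) give Theorem 1(b). ∎

### Appendix C: Proofs of Propositions 1 and 2

**General bounds on $\lambda$.** The matrix $\frac14\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ has $S=\frac12$, and $Q_D\le\frac12$ for every $D$. Hence $\lambda\ge1$.

A non-trivial $D$ has a $2\times2$ submatrix for which $\Delta=D_{pq}-D_{p'q}-D_{pq'}+D_{p'q'}$ is non-zero. Indexed by $x,y\in\{\pm1\}$, this submatrix is $\equiv\Delta xy/4$. So $Q_D(B)\ge\frac14\|B\|_{\infty\to1}$. Grothendieck's inequality, $2S(B)\le K_G\|B\|_{\infty\to1}$, gives $\lambda\le2K_G$.

For the $2\times2$ identity pattern, $Q_D(B)=\frac12\|B\|_{\infty\to1}$. Replacing an arbitrary $M$ by the centred matrix $\left(\begin{smallmatrix}M&-M\\-M&M\end{smallmatrix}\right)$ multiplies both sides of Grothendieck's inequality by four. Hence $\lambda=K_G$ in this case.

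**Algorithm 2.** The following facts are due to Regev and Toner (2009), who use the transformation method of Krivine (1979). We include a short derivation.

Step 4 is well defined almost surely. If one coordinate of $y_j$ exceeds the sum of the other two in absolute value, then $t$ is the corresponding signed basis vector. Otherwise $t=\operatorname{sgn}(y_j)$.

Let $x,y$ be standard Gaussian in $\mathbb R^3$ with cross-covariance $\rho I$, and put $w=(y_1+y_2+y_3)/\sqrt3$. By symmetry,
$$\mathbb E\operatorname{sgn}\langle\operatorname{sgn}(x),y\rangle=16\,\mathbb P(x_1,x_2,x_3,w>0)-1.\tag{12}$$
Each $x_a$ has correlation $\rho/\sqrt3$ with $w$. By the identity of Plackett (1954), the derivative of the probability with respect to one of these correlations is the density of $(x_a,w)$ at the origin, multiplied by the conditional probability that the other two coordinates are positive. The density is $1/(2\pi\sqrt{1-\rho^2/3})$. The conditional correlation is $-\rho^2/(3-2\rho^2)$, so the conditional probability is $\arccos(\rho^2/(3-2\rho^2))/(2\pi)$. It follows that (12) equals $h(\rho)$ as defined in (2). In particular, $h$ is odd and strictly increasing, with $h(1)=1$.

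The function $T(s)=\arccos(s/(3-2s))/\sqrt{3-s}=\sum_jT_js^j$ is analytic for $|s|<1$, and satisfies
$$(3-s)T'(s)-\tfrac12T(s)=-\frac{\sqrt3}{(3-2s)\sqrt{1-s}}=-\sum_jb_js^j,\qquad b_j>0.$$
Hence $3(j+1)T_{j+1}=(j+\frac12)T_j-b_j$. Since $3T_1=(\pi/4-1)/\sqrt3<0$, induction shows that $T_j<0$ for all $j\ge1$. Thus $h(\rho)=c\rho-\psi(\rho)$, where $\psi$ has non-negative coefficients with sum $c-1$.

Start from $\varphi_0=0$ and iterate $\varphi_{j+1}(x)=(x+\psi(\varphi_j(x)))/c$. The coefficients of $\varphi_j$ are non-negative, increase with $j$, and have sum at most one. The limit satisfies $h(\varphi(x))=x$ on $[-1,1]$. So $h^{-1}$ has non-negative coefficients, and by the Schur product theorem step 2 produces a correlation matrix.

Let $H^\star$ be the sign matrix of $C^\star$. We have shown that, for any unit vectors supplied to step 2,
$$\mathbb E\,H^\star_{f(i)g(j)}=\langle\mathbf u_i,\mathbf v_j\rangle.\tag{13}$$
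Summing against $\frac12B_{ij}$ completes the proof of Proposition 1. ∎

**Proposition 2.** Run Algorithm 2 repeatedly, treating rows and columns as different types of node. Then group node $i$ by the pair $(f(i),g(i))$, which takes at most 112 values, and select the blocks with positive sum. This pattern is symmetric, and the co-modularity does not decrease. By (1) the ratio is at most $(1+\varepsilon)\kappa(\mathcal C)$.

For the lower bound, follow Appendix B with output family $\mathcal A_{K,K}$, for which $\lambda=1$. As $H$ is symmetric, we may replace $Z$ by $(Z+Z^\top)/2$, and both $\mu$ and $\nu$ by $(\mu+\nu)/2$. This preserves $\langle Z,H\rangle$ and the dual constraint in Appendix A. Make the perturbations symmetrically, and take $f_0=g_0$. Then $z$, $L$, $W$ and $A$ are symmetric, and the assignment in (10) has $f=g$. Deleting loops changes $\|E\|_{\infty\to1}$ by at most $n$, which is absorbed in the error term. ∎

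### Appendix D: Proof of Theorem 2

**(a)** We estimate inner products by repeated sampling, as in Kremer et al. (1999). Maximise $\frac\gamma2\sum B_{ij}\rho_{ij}$ over inner products $\rho_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$ of unit vectors, subject to $|\rho_{ij}|\le1/\gamma$. Lemma 1 gives $\gamma_2(H)\le\gamma$, so the optimum is at least $Q_C(B)$.

Run steps 2–4 of Algorithm 2 on these vectors $r$ times independently. Take the common refinement of the groups, and select the blocks with positive sum. The result satisfies $Q\ge\frac12\sum B_{ij}M_{ij}$ for every block-constant $M$ with entries in $[-1,1]$. Note that $\sum|B_{ij}|\le2$.

Let $Y_{ij}$ be the sum of the $r$ values of $H^\star_{f(i)g(j)}$. It is block-constant, and by (13) it is a sum of $r$ independent signs with mean $\rho_{ij}$.

First take $M_{ij}$ to be $\gamma Y_{ij}/r$, clipped to $[-1,1]$. Then $\mathbb E|M_{ij}-\gamma\rho_{ij}|\le\gamma/\sqrt r$, which gives the first bound.

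Next take $M_{ij}=\sin(Y_{ij}\arctan r^{-1/2})$. Then
$$\mathbb EM_{ij}=(1+1/r)^{-r/2}\operatorname{Im}\big(1+\sqrt{-1}\,\rho_{ij}/\sqrt r\big)^r.$$
The prefactor exceeds $0.6$. For $y\le1$, the imaginary part differs from $\sqrt r\rho_{ij}$ by at most $\sinh y-y\le y^3/5$. Together with $Q\ge0$, this gives the second bound.

**(b)** We use an incidence graph, in the manner of Feige (2002). Put $t=k-1$ and $\varepsilon_0=\varepsilon/2$. The $X$-nodes are the $m=\Delta N$ constraints. The $Y$-nodes are the $2tN$ pairs (position, literal). Each constraint is joined to its $t$ pairs.

Call an instance *regular* if its normalised $Y$-degrees are within $\varepsilon_0$ of uniform in $\ell_1$. For a random instance the expected distance is at most $\sqrt{2/\Delta}$. For a regular instance and any co-clustering, with signs $M_{ij}=H_{f(i)g(j)}$, twice the co-modularity is within $\varepsilon_0$ of
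$$\frac1m\sum_i\Big(\frac1t\sum_jA_{ij}M_{ij}-\frac1{2tN}\sum_jM_{ij}\Big).\tag{14}$$

Suppose that an assignment satisfies a fraction $1-\varepsilon_0$ of the constraints. Group each satisfied constraint by its row of $H'$, and the others arbitrarily. Group each $Y$-node by its position and value. With pattern $C^{\rm Had}$, the subtracted terms in (14) vanish, and (14) is at least $1-2\varepsilon_0$. For a regular instance, therefore, $Q_{C^{\rm Had}}(B)\ge\frac12-\varepsilon$.

Now take a random instance, and fix $K$ sign vectors as the possible rows of $M$. For each of them, the $i$th summand of (14) is a centred average of $t$ independent signs. Its maximum over the $K$ choices has mean at most $\sqrt{2\ln K/t}$. These maxima are independent over $i$ and lie in $[-2,2]$. By Hoeffding's inequality and a union bound over the sign vectors, (14) is at most $\sqrt{2\ln K/t}+\varepsilon_0$ for all such co-clusterings, except with probability
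$$2^{2tNK}\exp(-\Delta N\varepsilon_0^2/8).$$
This tends to zero when $\Delta$ is large.

Given an algorithm as in the statement, accept an instance if it is irregular, or if repeated runs find co-modularity above $\sqrt{\ln K/(2t)}+\varepsilon$. This test contradicts the hypothesis. ∎

### Appendix E: Proofs of Propositions 3, 4 and 5

**Proposition 3.** Proposition 1 gives $\lambda(\mathcal A_{k,l})=1$, and Lemma 1 gives $\kappa(\mathcal A_{k,l})\le\sqrt{\min(k,l)-1}$.

Complexity cannot increase on passing to a submatrix. By Lemma 1 with uniform weights, a Hadamard sign matrix of order $k'$ has complexity at least $\sqrt{k'}-2$. Paley's construction gives a symmetric Hadamard matrix of order $2(p+1)$ for every prime $p$ congruent to 1 modulo 4. By the prime number theorem in arithmetic progressions, we may take $k'=(1-o(1))\min(k,l)$. This proves the asymptotic statements, using Proposition 2 for undirected graphs.

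Finally, $[H',-H']$ is centred and has $k-1$ equal non-zero singular values. Uniform weights give $\kappa(C^{\rm Had})=\sqrt{k-1}$. ∎

**Proposition 4.** The rows of $O_r$ indexed by eight singletons display every possible column. So $O_r$ contains $C^\star$, and $\lambda(O_r)=1$.

The sign matrix of $O_r$ is $J-2M^{\otimes r}$, where $M=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. It is known that $\gamma_2(M)=2/\sqrt3$ (Livshits 1995). A factorisation uses planar row vectors at angles $30^\circ,90^\circ$ and column vectors at $60^\circ,0^\circ$. Its tensor powers give $\kappa(O_r)\le2(4/3)^{r/2}$.

For $\mu=\nu=(\frac23,\frac13)$ we have $\|M^{\mu\nu}\|_{\rm tr}=2/\sqrt3$. Product weights therefore give $\gamma_2(J-2M^{\otimes r})\ge2(4/3)^{r/2}-1$, and Lemma 1 gives the lower bound. ∎

**Proposition 5.** The sign matrix of $N_k$ is $\equiv$ the circulant with entries $-2\,((q-p)\bmod k)/k$. Its non-constant Fourier coefficients have absolute values $k^{-1}\csc(\pi j/k)$, for $1\le j<k$. Lemma 1 with uniform weights shows that $\kappa(N_k)$ is at least their sum. Conversely, the circulant is a constant plus a combination, with these coefficients, of matrices $\cos(2\pi j(q-p)/k+c_j)$, each with $\gamma_2\le1$ (compare Mathias 1993). This proves the formula, whose value is $\frac2\pi\ln k+O(1)$.

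The matrix $\frac14\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ has $Q_{N_k}=\frac14$, so $\lambda(N_k)\ge2$.

For the upper bound, let $x,y$ be standard Gaussian in $\mathbb R^2$ with cross-covariance $\rho I$, and put $M(x,y)=\operatorname{sgn}\langle x,y\rangle$. The variables $|x+y|^2$ and $|x-y|^2$ are independent exponentials, with means proportional to $1+\rho$ and $1-\rho$. Hence $\mathbb EM(x,y)=\rho$.

Writing $\{\cdot\}$ for the fractional part, put
$$a=\Big\{\frac{\arg x}{2\pi}+\frac14\Big\},\quad b=\Big\{\frac{\arg y}{2\pi}\Big\},\quad a'=\Big\{\frac12-a\Big\},\quad b'=\{-b\}.$$
Almost everywhere,
$$M=(1-2\{a-b\})+(1-2\{a'-b'\})=\operatorname{sgn}(a-b)+\operatorname{sgn}(a'-b')-2(a+a')+2(b+b').$$
Define $M_k$ by replacing $\operatorname{sgn}(a-b)$ with $2\cdot\mathbf 1\{\lfloor ka\rfloor\ge\lfloor kb\rfloor\}-1$, and likewise for $a',b'$. Up to row and column effects, $M_k$ is the sum of the sign matrices of two co-clusterings with pattern $N_k$. Also $\|M_k-M\|_2\to0$ under the product Gaussian measure.

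There are $t+1$ bivariate Hermite polynomials of degree $t$. Mehler's formula therefore gives, for $|\rho|<1$,
$$\mathbb EM_k(x,y)=\rho+\sum_{t\ge0}e_t\rho^t,\qquad|e_t|\le\sqrt{t+1}\,\|M_k-M\|_2.$$
Fix $\theta<1$ and vectors attaining $S(B)$. Give the nodes planar Gaussian points, with cross-covariance $\theta\langle\mathbf u_i,\mathbf v_j\rangle I$ between $X$-node $i$ and $Y$-node $j$. By (5),
$$2Q_{N_k}(B)\ge\Big(\theta-\|M_k-M\|_2\sum_{t\ge0}\sqrt{t+1}\,\theta^t\Big)S(B).$$
The factor in brackets does not depend on $B$. Letting $k\to\infty$ and then $\theta\to1$ gives $\lambda(N_k)\to2$, and Theorem 1 completes the proof. ∎
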